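# Task Complexity of Narrow and Wide Linear Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many classification tasks are needed to metalearn a $K$-dimensional linear representation of $\mathbb R^d$ that is as good as the best $k$-dimensional one, under arbitrary distributions and noise. At constant accuracy, we prove a lower bound of $\tilde\Omega(dk+dk^3/K)$ for all $K\le cd/\log^2d$, and an upper bound of $\tilde O(\min\{dk^2,\ dk+dk^4/K\})$. The margin $\gamma$ of the comparator enters the upper bound only through $\log\log(1/\gamma)$. The task complexity is therefore $\tilde\Theta(dk^2)$ when $K=\tilde O(k)$, and falls to $\tilde\Theta(dk)$ once $K\ge k^3$. Overparameterization saves a factor of $k$ in the number of tasks, and cannot save more.

## 1 Introduction

In metalearning, a learner sees data from several related tasks and outputs features that should serve future tasks from the same source (Baxter, 2000). The basic example is a shared linear map $\mathbb R^d\to\mathbb R^k$ followed by a task-specific halfspace, called the head. The map has $dk$ parameters, so one might expect about $dk$ tasks to suffice. Our concern is the number of tasks, and we place no limit on computation.

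Most guarantees for this problem assume Lipschitz losses and bounded norms (Baxter, 2000; Maurer et al., 2016), or well-conditioned regression models (Tripuraneni et al., 2021). Benefits of overparameterization have been studied in such regression models (Sun et al., 2021). Alon et al. (2024) give distribution-free rates for finitely many candidate representations.

The closest work is that of Aliakbarpour et al. (2024), who ask how many tasks distribution-free metalearning requires. In the agnostic setting, they show that $\tilde O(dk^2/\varepsilon^4)$ tasks suffice to output a $k$-dimensional representation. They also show that $O(d)$ tasks suffice for an improper learner, which outputs an algorithm for new tasks instead of a representation. To our knowledge, it has remained open whether any of this factor $k^2$ is necessary. **How many tasks does it take to learn a representation? Does the answer change if the learner may output more than $k$ features?**

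**Wide Representations.** We show (Section 3.1) that $\tilde O(dk/\varepsilon^2)$ tasks suffice if the learner outputs $O(k^3/\varepsilon^2)$ features, a width that does not grow with $d$. We compete with heads of margin $\gamma$, which may be as small as $2^{-\mathrm{poly}(d)}$.

**Lower Bounds at Every Width.** We show (Section 3.2) that width $\tilde O(k)$ requires $\tilde\Omega(dk^2/\varepsilon)$ tasks, and that even width $cd/\log^2d$ requires $\tilde\Omega(dk/\varepsilon)$. Both bounds hold with unlimited data per task. So all of the gap is real. One factor of $k$ is the price of a narrow representation, and the other is the price of outputting a linear representation at all.

| Output | Tasks at constant $\varepsilon$ | Source |
|---|---|---|
| $K=\tilde O(k)$ features | $\tilde\Theta(dk^2)$ | upper bound: Aliakbarpour et al.; lower bound: here |
| $k^3\le K\le cd/\log^2 d$ features | $\tilde\Theta(dk)$ | both bounds: here |
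| any algorithm for new tasks | $O(d)$ | Aliakbarpour et al. |

The lower bound starts from the analysis of hard-attention Transformers by Yang, Srebro and Li (2026). Building on bit extraction (Bartlett et al., 1998), they pack a list of addresses into one real weight and let the *input* carry the table that decodes them, so the table costs no parameters. Here a task carries the table, and the minimization over its head replaces the attention argmax. Our upper bound loosely resembles their chain-of-thought upper bound, which uses the fact that a long computation is shallow to check once its trace is given. We define a trace for a task, show that a wide learner needs few traces, and then guess them.

## 2 Preliminaries: Tasks and Representations

We write $c,C$ for absolute positive constants and assume $d\ge2$. Norms are Euclidean or operator norms unless marked.

**Tasks.** An example $(x,y)$ matters only through $z=yx$. A *task* $P$ is thus a distribution over the unit ball of $\mathbb R^d$. A *metadistribution* $Q$ is a distribution over tasks.

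**Representations.** A linear representation matters only through its row space $W\subseteq\mathbb R^d$. Its *width* is $\dim W$. Define
$$\mathrm{err}(P,W)=\inf_{w\in W}P(\langle w,z\rangle\le0),\qquad \mathrm{err}_\gamma(P,W)=\inf_{w\in W,\ \|w\|\le1}P(\langle w,z\rangle<\gamma).$$
Replacing $P$ by $Q$ denotes the expectation over $P\sim Q$. The benchmark is $\mathrm{opt}(Q)=\inf_{\dim U\le k}\mathrm{err}_\gamma(Q,U)$. A bias term is handled by a constant feature, which shifts $d,k,K$ by one (see also Appendix C.2).

**Task Complexity.** A learner receives $n$ examples from each of $t$ independent tasks drawn from $Q$. Let $t^*(K)$ be the least $t$ for which some learner, with some $n$, outputs for every $Q$ a subspace $W$ with
$$\dim W\le K,\qquad \mathrm{err}(Q,W)\le\mathrm{opt}(Q)+\varepsilon$$
with probability at least $2/3$.

## 3 Task Complexity of Linear Representations

### 3.1 Upper Bound

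**Theorem 1 (Task Complexity Upper Bound).** Let $\varepsilon,\gamma\in(0,1)$ and $\Lambda=\log(2d/\varepsilon)+\log\log(4/\gamma)$. Then $t^*(k)=O(dk^2\Lambda^3/\varepsilon^3)$, and for $K\ge2k$,
$$t^*(K)=O\left(\frac{dk\,\Lambda}{\varepsilon^2}+\frac{dk^4\Lambda^3}{K\varepsilon^4}\right).$$
In both cases $n=O(K/\varepsilon^2)$ examples per task suffice.

**Proof Sketch.** The *trace* of a task records the margin of each example under the comparator, to small relative error.

**Step 1: Guessing Traces.** The traces of $N'$ tasks take $\exp(\tilde O(dk+kN'))$ joint values. We try all of them and validate on fresh tasks. Fitting $dk$ parameters directly takes $N'\approx dk$ traces, which gives $dk^2$ tasks.

**Step 2: Trading Parameters for Width.** Let $\rho\approx K/k$ and fix the heads of $N\approx dk/\rho$ tasks. Their traces become linear equations in the representation. A new task is sensitive to only about $\rho$ of the directions that these equations leave undetermined. Adding $\rho$ random undetermined directions, each with $k$ columns, lets its head correct the error.

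**Putting It Together.** The resulting subspace depends only on the $Nk$ unknown head coordinates. For $\rho\approx k^2$ there are about $d$ of these, so $N'=\tilde O(d)$ traces suffice. Appendix B gives the full proof. ∎

### 3.2 Lower Bound

**Theorem 2 (Task Complexity Lower Bound).** There are absolute constants $c,C>0$ such that if $1\le k\le K\le cd/\log^2d$, $\varepsilon\le c$ and $\gamma\le2^{-d^C}$, then
$$t^*(K)\ \ge\ \frac{c}{\varepsilon\log^8d}\left(dk+\frac{dk^3}{K}\right).$$
This holds even if the learner is told each training task exactly.

Dropping the margin only lowers the benchmark, so the theorem also applies to the margin-free problem.

**Proof Sketch.** We hide many codewords in the comparator and let each task reveal one symbol.

**Step 1: The Task as a Table.** We construct a binary code whose membership a task can test with a constant gap in error. Every subspace of moderate dimension contains only quasi-polynomially many accepted words, so it fails on most values of an unseen symbol. Hiding $k$ codewords of length about $d$ gives the $dk$ term.

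**Step 2: Parameters as Packed Addresses.** Reserve about $k/2$ features for the head to guess a codeword. Split each remaining feature into slots of $\rho\approx K/k$ real numbers, and pack an entire codeword into each slot. A task checks that the guess matches one slot, and tests one symbol of the guess.

**Putting It Together.** There are about $dk/\rho$ slots, each with $\tilde\Omega(k)$ symbols. Placing the features in independent random subspaces leaves the learner fewer than $\rho$ usable dimensions on at least half of them. Appendix C gives the full proof. ∎

**Corollary 3 (Tight Bounds for Narrow and Wide Representations).** Fix a small constant $\varepsilon$ and let $\gamma=2^{-d^C}$. Up to powers of $\log d$,

- $t^*(K)$ is of order $dk^2$ for $k\le K\le k\,\mathrm{polylog}(d)$;
- $t^*(K)$ is of order $dk$ for $K\ge k^3$;

provided in both cases that $K\le cd/\log^2d$.

## 4 Discussion

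**The Cost of Width.** Fitting a head on a new task takes $O(K/\varepsilon^2)$ examples. Theorem 1 therefore exchanges a factor $k$ in training tasks for a larger adaptation sample, whose size is still independent of $d$.

**The Role of the Margin.** A covering argument gives $O(dk\log(2k/\gamma)/\varepsilon^2)$ tasks at width $k$. Exponentially small margins are thus necessary for the $dk^2$ lower bound.

**Open Problems.** Our bounds do not match for widths between $\tilde O(k)$ and $k^3$, or in their dependence on $\varepsilon$. We do not know whether the $\log\log(1/\gamma)$ term can be removed. Our hard tasks are noisy, so the realizable case also remains open.

## Appendix A. Technical Preliminaries

**Fact 4 (Warren's Bound; see Goldberg and Jerrum, 1995).** If $s\ge m$, then $s$ polynomials of degree at most $D$ in $m$ real variables realize at most $(8eDs/m)^m$ sign vectors in $\{-,0,+\}^s$. Hence a class with $m$ real parameters, whose value at each input is determined by the signs of $s$ such polynomials, has VC dimension $O(m\log(2sD))$.

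**Fact 5 (VC Bounds).** For a class of VC dimension at most $v$, where $v\ge1$, the expected uniform deviation on $n$ examples is $O(\sqrt{v/n})$. If some member has error $O(\xi)$, then empirical risk minimization on $O(v\log(2/\xi)/\xi)$ examples has error $O(\xi)$ with probability $0.9$.

A lattice is *stable* if it has determinant $1$ and all its nonzero sublattices have determinant at least $1$.

**Fact 6 (Lattices).** Let $\mathcal L$ have rank $r$.

1. If all nonzero sublattices have determinant at least $1$, then $\sum_{x\in\mathcal L}e^{-\pi T^2\|x\|^2}\le3/2$ for $T\ge10(\log r+2)$. This is the reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024).
2. The dual $\mathcal L^*$ of a stable lattice is stable (see the same paper).
3. The successive minima satisfy $\lambda_r(\mathcal L)\lambda_1(\mathcal L^*)\le r$ (Banaszczyk, 1993). Classically, $\mathcal L$ has a basis of vectors of length at most $r\lambda_r(\mathcal L)$.

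## Appendix B. Proof of the Upper Bound (Theorem 1)

Assume $K<d$, since otherwise we output $\mathbb R^d$. Put $p=dk$, $n=\lceil CK/\varepsilon^2\rceil$, $\xi=c\varepsilon$ and $\eta=(\varepsilon/2d)^{C'}$, with $C'$ sufficiently large.

### B.1 Traces

Let $S=(z_1,\dots,z_n)$ be a sample from a random task, identified with its empirical distribution. By Fact 5, every fixed $W$ of dimension at most $K$ satisfies
$$|\mathbb E\,\mathrm{err}(S,W)-\mathrm{err}(Q,W)|\le\varepsilon/8.\tag{1}$$

Fix $\Theta^*\in\mathbb R^{d\times k}$ with orthonormal columns spanning a subspace $U^*$ such that $\mathrm{err}_\gamma(Q,U^*)\le\mathrm{opt}(Q)+\varepsilon/8$. Let $a^*(S)$ minimize the empirical $\gamma$-margin error of $\Theta^*a$ over $\|a\|\le1$. The expectation of this minimum is at most $\mathrm{err}_\gamma(Q,U^*)$.

For $\|w\|\le1$, define the *trace* of $w$ on $S$ as follows. Discard each $z_j$ with $\langle w,z_j\rangle<\gamma$. For each remaining $z_j$, round $\langle w,z_j\rangle$ down to a point $s_j$ of the grid $\{\gamma(1+\eta)^i:i\ge0\}$. The trace is the matrix $M$ with rows $z_j^\top/s_j$. It satisfies
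$$\|Mw-\mathbf 1\|\le\eta\sqrt n.\tag{2}$$
The *true trace* of $S$ is that of $\Theta^*a^*(S)$.

Say that $W$ *fits* $M$ if $\|Mw-\mathbf 1\|<1$ for some $w\in W$. Such a $w$ is correct on all retained examples. So if $W$ fits a fresh true trace with probability at least $1-\varepsilon/4$, then
$$\mathbb E\,\mathrm{err}(S,W)\le\mathrm{opt}(Q)+3\varepsilon/8.\tag{3}$$

**Lemma 7 (Fitting a Trace Is Shallow).** Let $W(a)$ be the column span of a matrix $Y(a)$ with at most $K$ columns, whose entries are polynomials of degree at most $D$ in $a\in\mathbb R^m$. The class $\{M\mapsto\mathbf 1[W(a)\text{ fits }M]\}$ has VC dimension $O(m\log(2KD))$.

*Proof.* Put $X=MY(a)$. For $\mu>0$, the Schur complement formula gives
$$\det(X^\top X+\mu I)-\det\begin{pmatrix}X^\top X+\mu I&X^\top\mathbf 1\\ \mathbf 1^\top X&\mathbf 1^\top\mathbf 1\end{pmatrix}=\det(X^\top X+\mu I)\Big(1-\min_u\{\|Xu-\mathbf 1\|^2+\mu\|u\|^2\}\Big).$$
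Thus $W(a)$ fits $M$ exactly when the left side is positive for all small $\mu>0$. This is determined by the signs of its at most $K+1$ coefficients in $\mu$. Each has degree $O(KD)$ in $a$, so Fact 4 applies. ∎

### B.2 A Wide Family with Few Parameters

Let $K\ge2k$, $\rho=\lfloor K/k\rfloor-1$ and $N=\lceil8p/(\rho\xi)\rceil$. Identify $\mathbb R^{d\times k}$ with $\mathbb R^p$. Given traces $M_1,\dots,M_N$ and $a=(a_1,\dots,a_N)\in\mathbb R^{Nk}$, let $T_i$ be the linear map $\Theta\mapsto M_i\Theta a_i$. Define
$$\Gamma=\eta^2I+\sum_iT_i^\top T_i,\qquad \hat\Theta=\Gamma^{-1}\sum_iT_i^\top\mathbf 1,\qquad \Delta_j=\Gamma^{-1}\Big(\eta g_{0j}+\sum_iT_i^\top g_{ij}\Big)\quad(j\in[\rho]).$$
The $g_{ij}$ are independent standard Gaussian vectors, drawn once and truncated to the required lengths.

Let $W(a)$ be the span of all columns of $\hat\Theta,\Delta_1,\dots,\Delta_\rho$. Its dimension is at most $K$. Multiplying these matrices by $\det\Gamma>0$ makes their entries polynomials of degree at most $2p$ in $a$.

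**Lemma 8 (The True Heads Give a Good Subspace).** Let $M_i$ be the true traces of independent samples $S_i$, and let $a_i=a^*(S_i)$. Then $W(a)$ fits the true trace $M$ of a fresh sample $S$ with probability at least $1-\xi$ over all the randomness.

*Proof.* The matrix $\hat\Theta$ minimizes the quadratic $\sum_i\|T_i\Theta-\mathbf 1\|^2+\eta^2\|\Theta\|_F^2$. Its value at $\Theta^*$ exceeds its minimum by $\|x\|^2$, where $x=\Gamma^{1/2}(\hat\Theta-\Theta^*)$. By (2),
$$\|x\|\le\eta\sqrt{Nn+k}.$$

*Few sensitive directions.* We use a leave-one-out leverage argument, as in Cohen et al. (2015). Let $T=T_{N+1}$ be the map $\Theta\mapsto M\Theta a^*(S)$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T\Gamma^{-1/2}$. The $N+1$ numbers $\mathrm{tr}(T_i^\top T_i(\Gamma+T^\top T)^{-1})$ are exchangeable and sum to at most $p$. Hence
$$\mathbb E\sum_l\frac{\sigma_l^2}{1+\sigma_l^2}\le\frac p{N+1}.$$
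By Markov's inequality, at most $\rho$ singular values exceed $1$, except with probability $\xi/4$. Let $\Pi\in\mathbb R^{\rho\times p}$ have the top $\rho$ right singular vectors as its rows. On this event, $T\Gamma^{-1/2}$ has norm at most $1$ on $\ker\Pi$.

*Correcting them.* Conditionally on all the samples, $G=[\Gamma^{1/2}\Delta_1\cdots\Gamma^{1/2}\Delta_\rho]$ is a standard Gaussian $p\times\rho$ matrix. Except with probability $\xi/4$, we have $\|G\|^2\le4p\rho/\xi$.

Each row of the square matrix $\Pi G$ lies at distance $|\mathcal N(0,1)|$ from the span of the others. Except with probability $\xi/4$, all these distances are at least $\xi/(4\rho)$. Then $\|(\Pi G)^{-1}\|\le4\rho^{3/2}/\xi$.

Take $u=-(\Pi G)^{-1}\Pi x$, so that $x+Gu\in\ker\Pi$. Let
$$w=\Big(\hat\Theta+\sum_ju_j\Delta_j\Big)a^*(S)\in W(a).$$
Since $Mw-\mathbf 1=T\Gamma^{-1/2}(x+Gu)+(T\Theta^*-\mathbf 1)$ and $\rho\le p$,
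$$\|Mw-\mathbf 1\|\le\|x+Gu\|+\eta\sqrt n\le9p^{5/2}\xi^{-3/2}\eta\sqrt{Nn+k}+\eta\sqrt n<1.\qquad∎$$

### B.3 Final Bound Derivation

**Learning from True Traces.** Build the family $W(\cdot)$ from $N$ true traces. By Lemma 8 and Markov's inequality, with probability $0.9$ some member fails to fit a fresh trace with probability at most $10\xi$.

Draw $N_2=O(Nk\Lambda^2/\varepsilon)$ further true traces and choose the member that fits the most. By Lemma 7 and Fact 5, with probability $0.9$ its failure rate is $O(\xi)\le\varepsilon/4$. It then satisfies (3). This procedure sees only the traces, and their number is
$$N'=N+N_2=O\big(pk\Lambda^2/(\rho\varepsilon^2)\big).$$

For $K=k$, use instead the column spans of all $\Theta\in\mathbb R^p$. By (2), the span of $\Theta^*$ fits every true trace, so $N'=O(p\Lambda^2/\varepsilon)$ suffices.

**Guessing the Traces.** We follow the list-and-validate scheme of Hopkins et al. (2022). Draw $N'$ samples $S_i$. The traces of $\Theta a_1,\dots,\Theta a_{N'}$ on them are determined by the signs of the quadratics $\langle z,\Theta a_i\rangle-s$, where $z\in S_i$ and $s\le1$ is a grid point. There are $O(\log(2/\gamma)/\eta)$ such grid points and $p+kN'$ variables. By Fact 4, there are at most $\exp(O((p+kN')\Lambda))$ tuples of traces.

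Run the procedure above on every tuple, with the same Gaussians. One tuple is the true one, so with probability $0.8$ the resulting list contains a subspace satisfying (3).

**Validation.** Draw $O((p+kN')\Lambda/\varepsilon^2)$ fresh tasks. Output the listed subspace with the least average value of $\mathrm{err}(S,W)$. By Hoeffding's inequality, with probability $0.9$ all these averages are within $\varepsilon/8$ of their expectations. Together with (1) and (3), this gives error at most $\mathrm{opt}(Q)+3\varepsilon/4$ with probability $0.7$. Substituting the two values of $N'$ proves Theorem 1. ∎

## Appendix C. Proof of the Lower Bound (Theorem 2)

The hypotheses let us assume that $d$ is large.

### C.1 A Code That Avoids Subspaces

Property (b) below is a real-valued form of erasure decoding for expander codes (Sipser and Spielman, 1996).

**Lemma 9 (The Code).** There are absolute constants $\delta,c_1,C_1>0$ with the following property. For every large multiple $L$ of $20$, there are a nonnegative integer matrix $H$, an integer vector $h$, and a set $I$ of $L/20$ coordinates such that $V=\{v\in\mathbb Z^L:Hv=h\}$ satisfies:

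- **(a)** Every $0/1$ pattern on $I$ extends to a point of $V\cap\{0,1\}^L$.
- **(b)** Let $\tau<(5L)^{-L-1}$. Suppose $v\in\mathbb R^L$ has $\|Hv-h\|_\infty\le\tau$, and all but $\delta L$ of its coordinates are within $\tau$ of $\{0,1\}$. Then $\|v-\bar v\|_\infty\le(5L)^L\tau$ for some $\bar v\in V$.
- **(c)** For $R\ge1$, a linear subspace of dimension at most $r_0=c_1L/\log^2L$ contains at most $\exp(C_1R^2\log^6L)$ points of $V$ of norm at most $R\sqrt L$.

*Proof.* We stack a sparse matrix $H_1$ and a dense matrix $H_2$.

*The sparse rows.* Give $H_1$ a total of $m=L/20$ rows, and let each column be the sum of four independent uniform standard basis vectors. Take $\delta=10^{-5}$. We claim that for every nonempty set $Z$ of at most $\delta L$ columns, some row sums to exactly $1$ on $Z$.

If this fails for $|Z|=s$, the $4s$ draws occupy at most $2s$ rows. The probability that this happens for some $Z$ of size $s$ is at most
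$$\binom Ls\binom m{2s}\Big(\frac{2s}m\Big)^{4s}\le\Big(\frac{1600e^3s}L\Big)^s\le3^{-s}.$$
These bounds sum to less than $1$, so a suitable $H_1$ exists.

*The dense rows.* Let $H_2$ be a uniform $0/1$ matrix with $m_2=\lfloor L/(10\log_2(L+1))\rfloor$ rows. Put $\mu_0^2=c_1L/\log^4L$ and $T=10(\log L+2)$. We claim that with positive probability,
$$\text{every sublattice of }\mathbb Z^L\cap\ker H_2\text{ of rank }1\le r\le r_0\text{ has determinant at least }\mu_0^r.\tag{4}$$

If (4) fails, choose a sublattice $\mathcal L$ of rank $r\le r_0$ that minimizes $\mu=\det(\mathcal L)^{1/r}$. A minimizer exists because squared determinants are integers. Then $\mu<\mu_0$ and $\mathcal L/\mu$ is stable. We count all rank-$r$ sublattices of $\mathbb Z^L$ with these two properties.

By Fact 6, $\mu\mathcal L^*$ is stable, and so $\mathcal L$ has a basis with lengths at most $r^2\mu\le L^3$. Its integer Gram matrix has at most $L^{7r^2}$ possible values.

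Given the Gram matrix, the basis is determined by the $L$ coordinate functionals $y_1,\dots,y_L\in\mathcal L^*$. These are the projections of the standard basis onto the span of $\mathcal L$, so $\sum_i\|y_i\|^2=r$. With $s=\pi T^2\log_2L$, Fact 6 gives
$$\sum_{y\in\mathcal L^*\setminus\{0\}}e^{-s\mu^2\|y\|^2}\le\Big(\sum_{y\in\mathcal L^*\setminus\{0\}}e^{-\pi T^2\mu^2\|y\|^2}\Big)^{\log_2L}\le\frac1L.$$
The number of tuples $(y_i)$ is therefore at most $e^{s\mu_0^2r}(1+1/L)^L$. For small $c_1$, the total number of lattices is at most $2^{m_2r/2}$.

A subspace of codimension $r$ contains at most $2^{L-r}$ Boolean vectors. So each of these lattices lies in $\ker H_2$ with probability at most $2^{-m_2r}$. A union bound proves the claim. Fix $H_2$ satisfying (4).

*Property (a).* On $\{0,1\}^L$, the vector $H_1v$ has nonnegative integer entries with sum at most $80m$. It takes at most $\binom{81m}m\le2^{0.39L}$ values, and $H_2v$ takes at most $2^{0.1L}$. Choose $h$ with at least $2^{L/2}$ Boolean preimages. Since $(20e)^{L/20}<2^{L/2}$, the Sauer–Shelah lemma supplies $I$.

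*Property (b).* Let $Z$ be the set of exceptional coordinates. Some row of $H_1$ involves just one coordinate of $Z$, with coefficient $1$. Every row of $H$ has sum at most $4L$. So if the coordinates outside $Z$ are within $\tau'\ge\tau$ of integers, this coordinate is within $5L\tau'$ of an integer. Remove it from $Z$ and repeat. This gives an integer vector $\bar v$ at the stated distance. Finally, $\|H\bar v-h\|_\infty\le(5L)^{L+1}\tau<1$, so $H\bar v=h$.

*Property (c).* Subtract one of the points from all of them. The differences have norm at most $2R\sqrt L$ and lie in a sublattice $\mathcal L\subseteq\mathbb Z^L\cap\ker H_2$ of rank at most $r_0$. By (4), Fact 6 applies to $\mathcal L/\mu_0$. The number of differences is at most $\frac32\exp(4\pi T^2R^2L/\mu_0^2)$. ∎

### C.2 Tasks That Test Codewords

Set $g=\delta/8$, $\kappa=\sqrt g/8$ and $R=2/\kappa+1$. Choose an integer $b=O(\log^6L)$ with $2^b\ge8\exp(C_1R^2\log^6L)$. Split $I$ into $\lfloor L/(20b)\rfloor$ disjoint blocks $I_\ell$ of size $b$. A *symbol* is an element of $\Sigma=\{0,1\}^b$. Let $\tau=2^{-d^{C_2}}$, where $C_2$ is a sufficiently large integer constant.

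Write $w=(w_0,v,o)\in\mathbb R\times\mathbb R^L\times\mathbb R^{d-1-L}$. Given linear equations $\mathcal Ew=0$, put
$$\Phi w=\Big(\tfrac2\tau(Hv-w_0h),\ \tfrac2\tau\mathcal Ew,\ \tfrac\kappa{\sqrt L}v\Big).$$
We specify an example $z$ by its functional $w\mapsto\langle w,z\rangle$. The task $P_{\mathcal E}$ is an even mixture of two tests.

- *Bit test:* a uniform choice among the $4L$ functionals $\tau w_0\pm v_i$ and $\tau w_0\pm(v_i-w_0)$.
- *Norm test:* the functional $w_0+\langle s,\Phi w\rangle$, where $s$ is a uniform sign vector.

Encoding an equation by two opposite inequalities follows Arora et al. (1997). We scale all examples into the unit ball by a common factor. In our uses, the coefficients of $w_0$ in $\mathcal E$ are integers, so $z_0\ne0$. Each example is then a positive multiple of $y(1,x)$, and the construction also applies to heads with a bias.

Say that $w$ *passes* if its error is below $1/8+g$. A subspace passes if one of its vectors does.

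**Lemma 10 (Completeness and Soundness).**

1. Every $w$ has error at least $1/8$.
2. Suppose $w_0=1$, $v\in V\cap\{0,1\}^L$ and $\mathcal Ew=0$. Then the unscaled functional is below $\tau$ with probability at most $1/8+g/32$.
3. If $w$ passes, then $w_0>0$. After normalizing to $w_0=1$, we have $\|\mathcal Ew\|\le\tau$, and $\|v-\bar v\|_\infty\le(5L)^L\tau$ for some $\bar v\in V$ with $\|\bar v\|\le R\sqrt L$.

We call $\bar v$ the *decoded word* of $w$.

*Proof.* If $w_0\le0$, one functional of each $\pm$ pair is nonpositive, so the bit test has error at least $1/2$. If $w_0=1$, its error is $(1+f)/4$, where $f$ is the fraction of coordinates at distance at least $\tau$ from $\{0,1\}$. This proves part 1.

In part 2, three quarters of the bit functionals are at least $\tau$. Also $\|\Phi w\|\le\kappa$, so by Chebyshev's inequality the norm functional is below $1/2$ with probability at most $4\kappa^2=g/16$.

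For part 3, passing forces $w_0>0$, $f<\delta$, and error below $2g$ on the norm test. If $w_0=1$ and $\|\Phi w\|\ge2$, the Paley–Zygmund inequality and symmetry give error at least $3/32>2g$ on that test. Hence $\|\Phi w\|<2$, and Lemma 9(b) finishes the proof. ∎

Below, all functionals and all vectors used in part 2 have norm at most $2^{\mathrm{poly}(d)}$. After normalization, part 2 therefore bounds the $\gamma$-margin error whenever $\gamma\le2^{-d^C}$.

### C.3 From Hidden Symbols to Task Complexity

**Lemma 11 (Unseen Symbols).** Let $P_{i,\sigma}$, for $i\in[D]$ and $\sigma\in\Sigma$, be tasks of the form above. Suppose that:

- **(i)** For every $y\in\Sigma^D$, some subspace of dimension at most $k$ contains, for each $i$, a vector satisfying Lemma 10(2) for $P_{i,y_i}$.
- **(ii)** For every $W$ of dimension at most $K$, at least half of the indices $i$ are *tight*, meaning that $W$ passes $P_{i,\sigma}$ for at most $|\Sigma|/8$ symbols.

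Then $t^*(K)\ge gD/(256\varepsilon)$.

*Proof.* Put $\nu=16\varepsilon/g\le1$. With probability $\nu$, let $Q_y$ output $P_{i,y_i}$ for a uniform $i$. Otherwise it outputs the task that is uniform on the functionals $\pm w_0$, on which every vector has error at least $1/2$. By (i),
$$\mathrm{opt}(Q_y)\le(1-\nu)/2+\nu(1/8+g/32).$$

Choose $y$ uniformly, and reveal $(i,y_i)$ whenever index $i$ is drawn. If $t\le D/(16\nu)$, then with probability at least $3/4$ at most $D/4$ indices are seen. On this event, condition on the learner's observations and output $W$. At least $D/4$ indices are both tight and unseen, and their symbols remain uniform. By Markov's inequality, with probability at least $3/4$ the output fails at least half of the corresponding tasks.

So with probability at least $9/16$,
$$\mathrm{err}(Q_y,W)\ge(1-\nu)/2+\nu(1/8+g/8)>\mathrm{opt}(Q_y)+\varepsilon.$$
Some fixed $y$ has at least this failure probability. ∎

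### C.4 The $dk$ Term

Take $L=20\lfloor(d-1)/20\rfloor$. The indices are pairs $(j,\ell)$ with $j\in[k]$. The equations for symbol $\sigma$ are $v|_{I_\ell}=w_0\sigma$.

For (i), Lemma 9(a) gives Boolean codewords $v_1,\dots,v_k$ with $v_j|_{I_\ell}=y_{j,\ell}$. Use the span of the vectors $(1,v_j,0)$.

For (ii), we claim that the decoded words of all passing vectors in $W$ span at most $K$ dimensions. Otherwise $K+1$ of them form an integer matrix of full column rank. Its Gram determinant is at least $1$ and its norm is at most $RL$, so its least singular value is at least $(RL)^{-L}$. But it is within $L(5L)^L\tau$ of a matrix of rank at most $K$, which is impossible for our $\tau$.

Since $K\le r_0$, Lemma 9(c) leaves at most $|\Sigma|/8$ decoded words, and every index is tight. Lemma 11 gives
$$t^*(K)=\Omega\big(dk/(\varepsilon\log^6d)\big).\tag{5}$$

### C.5 The $dk^3/K$ Term

Now set
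$$L=20\lfloor k/40\rfloor,\qquad J=k-1-L,\qquad q=d-1-L,\qquad \rho=\lceil48K/J\rceil.$$
If $k$ is bounded by a constant, or if $\rho>c_1L/\log^2L$, then $dk^3/K=O(dk\log^2d)$ and (5) already proves the theorem. Assume otherwise. Then $J\ge k/3$, $q\ge d/2$, $K\le q/24$ and $\rho\le q/2$.

We need two lemmas. The first is a quantitative subspace design in the sense of Guruswami and Xing (2013).

**Lemma 12 (Few Usable Dimensions).** Let $m=\lceil q/2\rceil$. There are $A_1,\dots,A_J\in\mathbb R^{m\times q}$ with the following property, for $\zeta=(3q)^{-2}$. For every subspace $E\subseteq\mathbb R^q$ of dimension at most $K$, at least half of the indices $j$ admit no $\rho$-dimensional subspace of $E$ on which $A_j$ has norm at most $\zeta$.

*Proof.* Take independent standard Gaussian matrices. With probability greater than $1/2$, all have norm at most $q$.

Suppose this holds but the property fails, and put $J'=\lceil J/2\rceil$. Then there are matrices with orthonormal columns, $Y\in\mathbb R^{q\times K}$ and $X_j\in\mathbb R^{K\times\rho}$, such that $\|A_jYX_j\|\le\zeta$ for $J'$ indices $j$. Replace them by nearest points in Frobenius $\zeta$-nets of such matrices. The norms are now at most $3q\zeta=\zeta^{1/2}$.

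There are at most $4^{J'}\zeta^{-\frac32(qK+J'K\rho)}$ choices of indices and net points. For each choice, the matrices $A_jYX_j$ have $J'm\rho$ independent standard Gaussian entries. The norm bounds thus hold with probability at most $\zeta^{J'm\rho/2}$. Since $J'\rho\ge24K$ and $K\le m/12$, the union bound is at most $4^{J'}\zeta^{J'm\rho/4}<1/2$. ∎

The second lemma packs a codeword into $\rho$ numbers by reading it in bases $\beta,\beta^2,\dots,\beta^\rho$. The matrix is the rank-preserving map of Gabizon and Raz (2008).

**Lemma 13 (Packing Preserves Rank).** Let $\beta=\lceil\rho!(RL)^\rho\rceil+1$, and let $\alpha\in\mathbb Z^{\rho\times L}$ have entries $\alpha_{r,i}=\beta^{ri}$. Suppose $\bar V\in\mathbb Z^{L\times\rho}$ has independent columns of norm at most $R\sqrt L$. Then $\sigma_{\min}(\alpha\bar V)\ge\omega$, where $\omega=2^{-\mathrm{poly}(d)}$ does not depend on $\bar V$ or $\tau$.

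*Proof.* Let $f_s(X)=\sum_i\bar V_{i,s}X^i$ and $F(X)=\det[f_s(X^r)]_{r,s}$. An invertible rational change of columns gives the $f_s$ distinct degrees $d_1<\dots<d_\rho$. By the rearrangement inequality, exactly one term of the determinant then has the maximal degree $\sum_rrd_r$. Hence $F\ne0$.

The coefficients of $F$ are integers whose absolute values sum to at most $\rho!(RL)^\rho$, so $F(\beta)\ne0$. Thus $\alpha\bar V$ has determinant at least $1$ in absolute value. Its entries are at most $2^{\mathrm{poly}(d)}$ in absolute value, which gives the bound. ∎

**Construction.** Choose orthonormal vectors in $\ker A_j$ and split them into $\lfloor q/(2\rho)\rfloor$ groups of size $\rho$. Let $\pi_{j,u}\in\mathbb R^{\rho\times q}$ have group $u$ as its rows. We call $(j,u)$ a *slot*. The indices are triples $(j,u,\ell)$, and the equations for symbol $\sigma$ are
$$A_jo=0,\qquad\pi_{j,u}o=\alpha v,\qquad v|_{I_\ell}=w_0\sigma.$$

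**Condition (i).** Choose Boolean codewords $v_{j,u}$ whose blocks are $y_{j,u,\ell}$, and put
$$\theta_j=\sum_u\pi_{j,u}^\top\alpha v_{j,u}.$$
The subspace $\mathbb R\times\mathbb R^L\times\mathrm{span}(\theta_1,\dots,\theta_J)$ has dimension at most $k$. It contains $(1,v_{j,u},\theta_j)$, which satisfies the equations for index $(j,u,\ell)$ and symbol $y_{j,u,\ell}$.

**Condition (ii).** Let $E$ be the projection of $W$ onto the $o$-coordinates. Fix an index $j$ supplied by Lemma 12, and any $u$. We claim that the decoded words of vectors in $W$ that pass a task of slot $(j,u)$ span fewer than $\rho$ dimensions.

Otherwise, take $\rho$ such vectors with $w_0=1$ and independent decoded words. Collect these words as the columns of $\bar V$, and the $o$-parts as the columns of $O$. By Lemma 10(3), if $C_2$ is large enough,
$$\|\pi_{j,u}O-\alpha\bar V\|\le\omega/2,\qquad\|A_jO\|\le\zeta\omega/2.$$
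Lemma 13 and $\|\pi_{j,u}\|=1$ give $\|Ox\|\ge\omega\|x\|/2$ for all $x$. Hence the columns of $O$ span a $\rho$-dimensional subspace of $E$ on which $A_j$ has norm at most $\zeta$. This contradicts the choice of $j$.

By Lemma 9(c), the slot has at most $|\Sigma|/8$ decoded words. All its indices are therefore tight, and this holds for at least half of the slots.

**Combined Lower Bound.** Lemma 11 applies with
$$D=J\Big\lfloor\frac q{2\rho}\Big\rfloor\Big\lfloor\frac L{20b}\Big\rfloor=\Omega\Big(\frac{dk^3}{K\log^6d}\Big).$$
Taking the larger of the resulting bound and (5) proves Theorem 2. ∎
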